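# Exact Opinion Clustering under the Friedkin–Johnsen Model: How Many Levels of Trust Does Disagreement Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen (FJ) model, a Locally Topologically Persuasive (LTP) agent and the agents it persuades form a group whose members agree for all edge weights. Different groups can also agree by coincidence, and on some networks this is unavoidable when trust is rated on a short scale. We ask how long the scale must be. Consider any digraph in which every agent has a path from a stubborn agent, and let each agent's weights be proportional to integer scores that it gives to its in-neighbours. If there are $\kappa$ groups, counting singletons, we show that scores of at most $15\sqrt{\kappa+2}$ can make the opinion clusters exactly the groups. Some networks need $\sqrt{\kappa-2}$ different scores. If only adjacent groups must disagree, the worst case over networks with at most $e$ edges is $\Theta(e^{1/4})$ levels, and 45 levels suffice on every planar network. The same scores work for all positive stubbornness values of the stubborn agents.

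## I. INTRODUCTION

The FJ model [1] explains lasting disagreement through agents who remain attached to their initial opinions. Its convergence is well understood [2], and recent work asks which agents end up sharing an opinion. Yao et al. [3] gave conditions for such opinion clusters on a restricted class of networks. Shrinate and Tripathy [4] introduced LTP agents and proved, for arbitrary digraphs, that an LTP agent agrees with every agent it persuades. They proposed placing LTP agents to obtain a desired clustering.

A desired clustering also requires different groups to disagree, and this depends on the weights. Generic real weights are known to work. Engelen, Pérez and Rao [5, Sec. 4.1] characterised the states of a Markov chain whose values are equal for all transition probabilities. In terms of opinions, their result says that the LTP groups account for all weight-independent agreement. Related results include the rubber-band embeddings of [6], [7], which also use modular arithmetic, and the robust equivalences of [8].

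However, trust is often reported on a short integer scale or stored in a few bits. Such weights are far from generic. This raises the question: *how many levels of trust are needed to remove all agreement that the topology does not force?*

The usual polynomial argument gives $\binom{\kappa}{2}+1$ levels for $\kappa$ groups. Each pair contributes a nonzero polynomial of degree at most one in each score, and [9, Lemma 2.1] applies to their product. We are not aware of a better published bound. The question resembles irregularity strength [10] and the 1-2-3 problem [11], [12]. There, an edge weight affects only two vertices, whereas here it can affect every opinion.

The closest techniques come from two-source network coding. Fragouli and Soljanin [13] bounded the field size by contracting regions that carry the same information and colouring the resulting graph. Yin et al. [14] related the field size to graph minors. We use both ideas. A network code may use any element of its field, however, while our scores must be positive integers of about the square root of the field size.

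For digraphs in which every agent has a path from a stubborn agent, our contributions are as follows:

- We show that $O(\sqrt\kappa)$ levels suffice to make the clusters exactly the $\kappa$ groups. Only two edges per group need to be tuned.
- We show that $O(\sqrt{d+1})$ levels suffice to make all adjacent groups disagree, where $d$ is the maximum degree or the minor density of the graph of groups. This gives $O(e^{1/4})$ levels for $e$ edges, and a constant for planar networks.
- We show that these orders are optimal in the worst case, even if the levels may be arbitrary positive reals.

Sec. II contains the preliminaries, and Sec. III formulates the problem. Sec. IV develops a framework for prescribing opinions modulo a prime. Sec. V presents the results, and Sec. VI concludes. The main theorem is proved in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

We write $[K]=\{1,\dots,K\}$. The field with $p$ elements is $\mathbb F_p$, the unit row vector indexed by $u$ is $\mathbf e_u$, and $\|\cdot\|$ is the maximum norm. The degree of a rational function of one variable is the degree of its numerator minus that of its denominator.

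### B. Graph Preliminaries

A network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ agents. An edge $(j,i)$ means that $j$ is an in-neighbour of $i$, or that $i$ *hears* $j$. Self-loops are allowed, and every agent has an in-neighbour. Paths may have length zero.

A *minor* of a simple undirected graph $\Gamma$ is a simple graph obtained from it by deleting vertices and edges and contracting edges. The *minor density* $\delta(\Gamma)$ is the largest average degree of a minor of $\Gamma$. The maximum degree is $\Delta(\Gamma)$. Planar graphs have $\delta<6$. A graph with $e$ edges has $\delta\le\sqrt{2e}$, since a simple graph of average degree $\delta$ has more than $\delta$ vertices. A colouring is *proper* if adjacent vertices receive different colours.

### C. Lattices

We use the following case of Minkowski's second theorem.

**Lemma 1** ([15]). *A sublattice of $\mathbb Z^2$ of index $p$ contains linearly independent vectors $b_1,b_2$ with $\|b_1\|\le\|b_2\|$ and $\|b_1\|\,\|b_2\|\le p$.*

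## III. FJ MODEL AND LTP GROUPS

Each edge $(j,i)$ carries a *score* $a_{ij}>0$, and $a_{ij}=0$ for non-edges. The scores $a_{ij}$ and $a_{ji}$ need not be equal. With $w_{ij}=a_{ij}/\sum_l a_{il}$, the FJ model is

$$\mathbf x(k+1)=(I-\beta)W\mathbf x(k)+\beta\,\mathbf x(0),\tag{1}$$

where $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$. A set $\mathcal S$ of stubborn agents is fixed, with $\beta_i\in(0,1]$ on $\mathcal S$ and $\beta_i=0$ elsewhere.

**Assumption 1.** Every agent has a path from $\mathcal S$. That is, there are no oblivious agents.

This assumption is in force throughout. Under it, (1) converges to its unique fixed point $\mathbf x^*$ [2].

**Definition 1.** Agents $i$ and $j$ **agree** if $x_i^*=x_j^*$ for all $\mathbf x(0)$, and **disagree** otherwise. The **opinion clusters** are the equivalence classes of agreement.

Agents who disagree have different final opinions for all $\mathbf x(0)$ outside a hyperplane. The next lemma shows that the clusters do not depend on the values of $\beta_i$ on $\mathcal S$.

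**Lemma 2.** *A vector $x\in\mathbb R^n$ is the final opinion vector for some $\mathbf x(0)$ if and only if*

$$\sum_j a_{ij}(x_i-x_j)=0\qquad\text{for all } i\notin\mathcal S.\tag{2}$$

*Proof.* These are the fixed-point equations of the non-stubborn agents. If they hold, the choice $x_i(0)=\big(x_i-(1-\beta_i)(Wx)_i\big)/\beta_i$ for $i\in\mathcal S$ satisfies the remaining ones. ∎

**Definition 2.** Agent $v$ **dominates** $q$ if every path from $\mathcal S$ to $q$ contains $v$. A **head** is an agent dominated by no other agent. The **group** $\mathcal C_v$ of a head $v$ consists of the agents it dominates, including itself.

The LTP agents of [4] are the heads with $|\mathcal C_v|\ge2$, and such an agent persuades $\mathcal C_v\setminus\{v\}$. Every stubborn agent is a head. Let $\mathcal H$ be the set of heads and $\kappa=|\mathcal H|$. The *group graph* $\Gamma_0$ is the simple graph on $\mathcal H$ in which $u$ and $v$ are adjacent if an edge of $\mathcal G$ joins $\mathcal C_u$ and $\mathcal C_v$.

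**Lemma 3.**

1. *The groups partition $\mathcal V$, and agents in the same group agree for all scores.*
2. *An edge between different groups ends at a head.*
3. *$\Gamma_0$ is a minor of the undirected version of $\mathcal G$.*

*Proof.* 1) Disjointness and agreement are Lemma 3 and Theorem 1 of [4]. Given $q$, take a path from $\mathcal S$ to $q$, and let $v$ be the first agent on it that dominates $q$. Another dominator of $v$ would come earlier and would also dominate $q$. Thus $v$ is a head and $q\in\mathcal C_v$.

2) Suppose that $(j,q)\in\mathcal E$ with $q\in\mathcal C_v\setminus\{v\}$ and $j\notin\mathcal C_v$. Some path from $\mathcal S$ to $j$ avoids $v$. Then $q$ can also be reached while avoiding $v$, a contradiction.

3) A path from $\mathcal S$ to $q\in\mathcal C_v$ visits $v$. It cannot leave $\mathcal C_v$ afterwards, because by 2) it could return only through $v$. Hence each group is connected, and contracting the groups gives $\Gamma_0$. ∎

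**Example 1.** Let $\mathcal S=\{1,2\}$, with self-loops at both agents. Agent 3 hears $1,2$; agent 4 hears $1,5$; agent 5 hears $2,6$; agent 6 hears $4$; and agent 7 hears $5,6$. The only group that is not a singleton is $\{4,6\}$. The solutions of (2) are spanned by the constant vector and the solution with $x_1=0$, $x_2=1$, which is shown below.

| Scores | $x_3$ | $x_4=x_6$ | $x_5$ | $x_7$ |
|---|---|---|---|---|
| all equal to 1 | 1/2 | 1/3 | 2/3 | 1/2 |
| $a_{45}=2$, others 1 | 1/2 | 1/2 | 3/4 | 5/8 |
| $a_{41}=2$, others 1 | 1/2 | 1/5 | 3/5 | 2/5 |

With equal scores, agents 3 and 7 agree. Raising $a_{45}$ separates them but merges 3 with $\{4,6\}$. Raising $a_{41}$ instead separates all six groups.

**Definition 3.** The scores are **exact** if the opinion clusters are precisely the groups. They are **locally exact** if agents joined by an edge disagree unless they belong to the same group.

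Our objective is to find exact and locally exact scores in $[K]$ with $K$ small. As Example 1 shows, removing one coincidence can create another elsewhere.

## IV. FINAL OPINIONS MODULO A PRIME

We avoid this difficulty by choosing the opinions first, modulo a prime. Each head can then choose scores that satisfy its own equation.

**Example 2.** Take the last row of Example 1. Assign the residues $0,1,4,3,2,6$ modulo 7 to the groups of $1,2,3,4,5,7$. They satisfy (2) modulo 7. The system for $x_3,x_4,x_5,x_7$ has determinant 20, which is prime to 7. Hence the rational solution reduces to these residues, and its six values are distinct.

To control the determinant in general, we use an auxiliary digraph $\mathcal Q$ on $\mathcal U=\mathcal H\cup\{\sigma_0,\sigma_1\}$. The two new nodes are called *anchors*, and each has an edge to every stubborn agent. For distinct heads $u,v$ with $v\notin\mathcal S$, there is an edge $(u,v)$ if $\mathcal G$ has an edge from $\mathcal C_u$ to $v$. This digraph has the following property.

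**P1:** For each head $v$ and each node $c\ne v$, some path in $\mathcal Q$ from an anchor to $v$ avoids $c$.

Indeed, since $v$ is a head, some path in $\mathcal G$ from $\mathcal S$ to $v$ avoids $c$. Start it at its last stubborn agent. By Lemma 3, the heads on it form a path in $\mathcal Q$, to which we prefix an anchor other than $c$.

The next lemma is the directed $s$-$t$ numbering of Cheriyan and Reif [7]. We include a proof for completeness.

**Lemma 4.** *There is a bijection $\pi:\mathcal U\to\{0,\dots,\kappa+1\}$ with $\pi(\sigma_0)=0$ and $\pi(\sigma_1)=\kappa+1$ such that every head $v$ has in-neighbours $v^-,v^+$ in $\mathcal Q$ with $\pi(v^-)<\pi(v)<\pi(v^+)$.*

*Proof.* Give the edges of $\mathcal Q$ positive weights. Let $y$ be the unique function with $y(\sigma_0)=0$ and $y(\sigma_1)=1$ whose value at each head is the weighted average over its in-neighbours. Choose the weights so that $y$ takes as many values as possible.

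Suppose that a level set $Z$ has at least two nodes. It contains at most one anchor, so by P1 there is an edge $(u,v)$ with $u\notin Z$ and $v\in Z$. Increase its weight slightly, and let $y+g$ be the new solution. Then $g\neq0$, since $y$ violates the new equation at $v$. Also, $g$ vanishes at the anchors and satisfies the averaging equation at every head other than $v$.

If $|g|$ were maximal at a head other than $v$, the maximum would propagate back to an anchor along a path avoiding $v$. This is impossible, so $|g|$ is maximal only at $v$. Hence $Z$ splits, while a small enough change keeps distinct values distinct. This contradicts the choice of weights.

Thus $y$ is injective. Each head is an average of values different from its own, so it has a lower and a higher in-neighbour. Number the nodes in increasing order of $y$. ∎

Fix $\pi$ and the nodes $v^\pm$, and call $T_v=\{v,v^-,v^+\}$ the *triple* of $v$. Let $p$ be a prime, and let $z_u$, $u\in\mathcal U$, be variables over $\mathbb F_p$. For each head $v$, define

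$$\rho_v=\frac{z_v-z_{v^+}}{z_v-z_{v^-}},\qquad J_v=\frac{\mathbf e_v-\mathbf e_{v^-}}{z_v-z_{v^-}}-\frac{\mathbf e_v-\mathbf e_{v^+}}{z_v-z_{v^+}}.\tag{3}$$

Let $D(z)$ be the determinant of the $\kappa\times\kappa$ matrix with rows $J_v$, restricted to the columns of the heads.

**Lemma 5.** *We have*

$$D(z)=\sum_\varphi\ \pm\prod_{v\in\mathcal H}\frac1{z_v-z_{\varphi(v)}},\tag{4}$$

*where the sum is over the choices $\varphi(v)\in\{v^-,v^+\}$ for which iterating $\varphi$ takes every head to an anchor. Moreover, $D(\zeta)\neq0$ in $\mathbb F_p(\tau)$, where $\zeta_{\sigma_0}=0$ and $\zeta_u=\tau^{\pi(u)-\kappa-1}$ for $u\ne\sigma_0$.*

*Proof.* Expand $D$ by linearity in each row. If $\varphi$ has a cycle, the rows $\mathbf e_v-\mathbf e_{\varphi(v)}$ along it sum to zero. Otherwise these rows form a unitriangular matrix in a suitable order of the heads. This proves (4).

For $u\ne u'$, the degree of $\zeta_u-\zeta_{u'}$ is $\max\{\pi(u),\pi(u')\}-\kappa-1$. The choice $\varphi(v)=v^-$ for all $v$ occurs in (4). At $\zeta$, its term has strictly larger degree than every other term, so it cannot cancel. ∎

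## V. OPINION CLUSTERING WITH FEW TRUST LEVELS

For each non-stubborn head $v$, fix one edge of $\mathcal G$ from $\mathcal C_{v^-}$ to $v$ and one from $\mathcal C_{v^+}$ to $v$. We call these the *tuned edges*. In the following result, a graph $\Gamma$ lists the pairs of groups that must disagree.

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1. Let $\Gamma\supseteq\Gamma_0$ be a simple graph on $\mathcal H$, and put $d=\min\{\delta(\Gamma),\Delta(\Gamma)\}$. Whatever positive integer scores the other edges carry, the tuned edges can be given positive integer scores of at most*

$$15\sqrt{d+3}$$

*so that any two groups adjacent in $\Gamma$ disagree, for all values $\beta_i\in(0,1]$, $i\in\mathcal S$.*

The proof is in the Appendix. Give the other edges score 1. Taking $\Gamma$ to be complete, and then taking $\Gamma=\Gamma_0$ and using Lemma 3, we obtain two corollaries.

**Corollary 1.** *Every network that satisfies Assumption 1 and has $\kappa$ groups has exact integer scores of at most $15\sqrt{\kappa+2}$.*

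**Corollary 2.** *Every network that satisfies Assumption 1 has locally exact integer scores of at most*

1. *$15\big(\sqrt{2|\mathcal E|}+3\big)^{1/2}\le32\,|\mathcal E|^{1/4}$ in general;*
2. *$15\sqrt{\Delta+3}$, if each group is adjacent to at most $\Delta$ others;*
3. *$45$, if the undirected version of $\mathcal G$ is planar.*

None of the exponents can be lowered, even with a freely chosen scale.

**Theorem 2.** *Let $r\ge2$. There are networks satisfying Assumption 1 with the following properties.*

1. *The first is planar, has $\kappa=r+2$, and any exact real scores on it take at least $\sqrt{\kappa-2}$ different values.*
2. *The second has $|\mathcal E|\le2r^2$, $\Delta(\Gamma_0)=r+1$ and $\delta(\Gamma_0)\le2r$, and any locally exact real scores on it take at least $\sqrt r\ge(|\mathcal E|/2)^{1/4}$ different values.*

*Proof.* 1) Take two stubborn agents $s_1,s_2$ with self-loops, and agents $1,\dots,r$ who hear both. Every agent is a head. Two of the agents $1,\dots,r$ agree exactly when they have the same ratio $a_{is_1}/a_{is_2}$. A scale with $K$ values offers at most $K^2$ ratios, so exactness requires $K^2\ge r$.

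2) For every pair $i<j$, add an agent $q_{ij}$ who hears $i$ and $j$. It is a head, because the paths $s_1\to i\to q_{ij}$ and $s_2\to j\to q_{ij}$ meet only at their end. There are $r^2+r+2\le2r^2$ edges, so $\delta(\Gamma_0)\le2r$. The maximum degree of $\Gamma_0$ is $r+1$. If $i$ and $j$ agree, then $q_{ij}$ agrees with both. Hence local exactness again requires $r$ different ratios. ∎

The second construction is the combination network familiar from network coding; see [13].

**Remark 1.** Finding the best scale for a particular network is hard. Given a graph $X$ on $[r]$, keep $q_{ij}$ only for the edges of $X$. The scale $\{1,2\}$ offers three ratios, so it admits locally exact scores if and only if $X$ is 3-colourable. Deciding whether $\{1,2\}$ admits locally exact scores is therefore NP-hard.

**Remark 2.** Oblivious agents can be admitted if each independent strongly connected component consisting of them is aperiodic. Such a component reaches consensus on a value that its initial opinions set freely. It can thus be contracted to one stubborn agent. Parallel edges do not affect our proofs, so the upper bounds hold for the groups of the contracted network.

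## VI. CONCLUSIONS

LTP agents make their groups agree for all weights. For networks without oblivious agents, we determined up to a constant factor how many trust levels are needed in the worst case to keep the groups apart. The answer is $\Theta(\sqrt\kappa)$ for all pairs of groups and $\Theta(|\mathcal E|^{1/4})$ for adjacent pairs. The lower bounds use networks with no cycles other than self-loops. Thus, feedback does not increase the worst-case order.

We have not optimised the constant 15, and our bounds do not address the size of the gaps between clusters. We also leave open the case of symmetric scores.

## VII. APPENDIX

We need three lemmas. The first shows that two small scores can usually solve a congruence in two ways.

**Lemma 6.** *Let $p$ be a prime and $K>4.5\sqrt p$ an integer. There is a set $\mathcal B\subset\mathbb F_p$ with $|\mathcal B|\le p/8$ such that, for every nonzero $\rho\notin\mathcal B$ and every $c\in\mathbb F_p$, the congruence*

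$$\alpha+\rho\gamma\equiv c\pmod p$$

*has two solutions $(\alpha,\gamma)\in[K]^2$ that differ modulo $p$.*

*Proof.* Let $\mathcal B$ consist of the residues $-\alpha/\gamma$ with integers $1\le|\alpha|,|\gamma|\le\sqrt p/4$. Changing both signs preserves the residue, so $|\mathcal B|\le p/8$.

Fix a nonzero $\rho\notin\mathcal B$. The lattice $\Lambda=\{(\alpha,\gamma)\in\mathbb Z^2:\alpha+\rho\gamma\equiv0\}$ has index $p$. If one coordinate of a vector of $\Lambda$ is zero, the other is divisible by $p$. Hence every nonzero vector of $\Lambda$ has norm greater than $\sqrt p/4$.

Take $b_1,b_2$ from Lemma 1, and put $\lambda_i=\|b_i\|$. Then $\sqrt p/4<\lambda_1\le\sqrt p$. By convexity on this interval,

$$2\lambda_1+\lambda_2\le2\lambda_1+p/\lambda_1\le4.5\sqrt p<K.$$

The solutions of the congruence form a coset of $\Lambda$. Let $o=\big(\frac{K+1}2,\frac{K+1}2\big)$. Rounding coordinates in the basis $b_1,b_2$ gives a solution $\xi$ within $(\lambda_1+\lambda_2)/2$ of $o-b_1/2$. Both $\xi$ and $\xi+b_1$ are within $\lambda_1+\lambda_2/2<K/2$ of $o$, so they lie in $[K]^2$. They differ modulo $p$ because $0<\lambda_1<p$. ∎

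The prime will be of order $d$, which may be far smaller than the degree of the numerator of $D$. To keep $D$ nonzero, we use the fact that taking a residue of (4) contracts an edge. This is a standard device for hyperplane arrangements [16]. Determinants attached to systems of triples, as $D$ is, also appear in [17].

Let $M$ be a simple graph whose vertices are the two anchors and some heads. A *forest sum on $M$* is an $\mathbb F_p$-linear combination of products

$$\prod_{ij\in F}(z_i-z_j)^{-1},$$

where $F$ is a spanning forest of $M$ with two components, one containing each anchor. The orientation of the edges affects only the sign. A forest sum can be evaluated at any proper colouring of $M$ by elements of $\mathbb F_p$.

**Lemma 7.** *Let $f$ be a nonzero forest sum on $M$, and let $v$ be a head of degree $\ell$ in $M$. There are a graph $M'$, obtained by contracting $v$ into a neighbour, and a nonzero forest sum $f'$ on $M'$ with the following property. Every proper colouring of $M'$ at which $f'\neq0$ extends, for all but at most $2\ell-1$ values of $z_v$, to a proper colouring of $M$ at which $f\neq0$.*

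*Proof.* Put $P(z_v)=f\cdot\prod_{j\sim v}(z_v-z_j)$, where the product is over the neighbours of $v$. Every forest in $f$ has an edge at $v$. Hence $P$ is a nonzero polynomial in $z_v$ of degree at most $\ell-1$. The denominators of its coefficients are products of differences along edges of $M-v$.

The $\ell$ variables $z_j$, $j\sim v$, cannot all be roots of $P$. Choose a neighbour $u$ with $P(z_u)\ne0$, contract $v$ into $u$, and set

$$f'=\big[(z_v-z_u)f\big]_{z_v=z_u}=\frac{P(z_u)}{\prod_{j\sim v,\ j\ne u}(z_u-z_j)}.\tag{5}$$

A forest without the edge $uv$ contributes zero to $f'$. A forest with this edge contributes, up to sign, the product of its contraction. So $f'$ is a nonzero forest sum on $M'$.

Now take a proper colouring of $M'$ at which $f'\ne0$. The graph $M'$ contains $M-v$ and all the edges $uj$ in (5). Therefore $P$ specialises to a polynomial over $\mathbb F_p$ with $P(z_u)\ne0$. It suffices to exclude its at most $\ell-1$ roots and the colours of the $\ell$ neighbours of $v$. ∎

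Let $\Gamma^+$ be obtained from $\Gamma$ by adding the anchors, joined to each other and to all heads. By Lemma 5, $D$ is a nonzero forest sum on $\Gamma^+$.

**Lemma 8.** *Let $p>5(d+3)$ be a prime, and let $\mathcal B\subset\mathbb F_p$ have size $B\le p/8$. There is a proper colouring $z:\mathcal U\to\mathbb F_p$ of $\Gamma^+$ with $z_{\sigma_0}=0$ and $z_{\sigma_1}=1$ such that $D(z)\neq0$ and $\rho_h\notin\mathcal B$ for every head $h$.*

*Proof.* First suppose that $d=\delta(\Gamma)$. We remove the heads one at a time, and then colour them in the reverse order.

*Removal.* For $k=\kappa,\dots,0$, we construct a set $U_k$ consisting of the anchors and $k$ heads, a graph $M_k$ on $U_k$, and a nonzero forest sum $f_k$ on $M_k$. We begin with $\mathcal U$, $\Gamma^+$ and $D$. Each step applies Lemma 7 to a head $v_k\in U_k$. Thus $M_k$ contains the subgraph of $\Gamma^+$ induced by $U_k$, and deleting the anchors from $M_k$ leaves a minor of $\Gamma$.

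To choose $v_k$, define three counts for each head $v\in U_k$. All averages below are over these $k$ heads.

- $m(v)$ is the number of heads adjacent to $v$ in $M_k$. Its average is at most $d$.
- $c(v)$ is the number of heads $u\in U_k$ with $\{u,v\}=\{h^-,h^+\}$ for some head $h\notin U_k$. Choose one such $h$ for each pair. The paths $h^-,h,h^+$ lie in $\Gamma$ and have distinct middle vertices outside $U_k$. So the pairs form a minor of $\Gamma$, and the average of $c(v)$ is at most $d$.
- $t(v)$ is the number of heads $h$ with $v\in T_h\subseteq U_k$. Since $h\in T_h$, at most $k$ heads have $T_h\subseteq U_k$. So the average of $t(v)$ is at most 3.

We can therefore choose $v=v_k$ with

$$\big(2m(v)+3\big)+c(v)+(B+2)\,t(v)\le3d+9+3B<\tfrac35p+\tfrac38p<p.\tag{6}$$

*Colouring.* We colour $U_0,U_1,\dots,U_\kappa$ in turn, maintaining three conditions:

- **C1:** The colouring is proper on $M_k$, and $f_k(z)\ne0$.
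- **C2:** Any two nodes of $U_k$ that lie in a common triple have different colours.
- **C3:** $\rho_h\notin\mathcal B$ whenever $T_h\subseteq U_k$.

The function $f_0$ is a nonzero constant, so $z_{\sigma_0}=0$ and $z_{\sigma_1}=1$ satisfy them for $k=0$. Suppose that they hold for $k-1$, and let $v=v_k$.

The degree of $v$ in $M_k$ is $m(v)+2$. By Lemma 7, C1 excludes at most $2m(v)+3$ values of $z_v$. We also exclude the colours of the $c(v)$ heads counted above.

Next, consider $h$ with $v\in T_h\subseteq U_k$. The other two nodes of $T_h$ have different colours by C2, and we exclude both colours. On the remaining values, (3) shows that $\rho_h$ is an injective function of $z_v$, whichever position $v$ has in the triple. So C3 excludes at most $B$ further values for this $h$.

By (6), some value of $z_v$ remains. It satisfies C1 and C3. For C2, consider a pair $\{u,v\}\subseteq T_h\cap U_k$. If the pair contains $h$ or an anchor, it is an edge of $M_k$. Otherwise it equals $\{h^-,h^+\}$, and the colour of $u$ was excluded through $c(v)$ if $h\notin U_k$, or through $t(v)$ if $h\in U_k$. At $k=\kappa$, we have the required colouring.

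*The case $d=\Delta(\Gamma)$.* Let $M_k$ be the subgraph of $\Gamma^+$ induced by $U_k$, and remove any head with $t(v_k)\le3$. Here $m(v),c(v)\le d$ for every $v$.

Let $\widetilde D$ be the polynomial obtained by multiplying each row $J_h$ in $D$ by $(z_h-z_{h^-})(z_h-z_{h^+})$. The new row is linear in the variables of $T_h$. A head $v$ lies in $T_h$ for at most $d+1$ heads $h$, so $\widetilde D$ has degree at most $d+1$ in $z_v$.

In C1, replace $f_k(z)\neq0$ by the condition that $\widetilde D\ne0$ in $\mathbb F_p(\tau)$ when the nodes of $U_k$ take their colours and every other node $u$ takes the value $\zeta_u$. This holds for $k=0$ by Lemma 5. At each step it excludes at most $d+1$ values, and properness excludes at most $d+2$. The other exclusions are unchanged, so the total is again at most $3d+9+3B<p$. ∎

**Proof of Theorem 1:** By Bertrand's postulate, there is a prime $p$ with $5(d+3)<p\le10(d+3)$. Put $K=\lfloor15\sqrt{d+3}\rfloor$. Then

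$$4.5\sqrt p<14.3\sqrt{d+3}<15\sqrt{d+3}-1<K.$$

Take $\mathcal B$ from Lemma 6 and $z$ from Lemma 8.

For a non-stubborn head $v$, let $n_{vu}$ be the total score of the untuned edges from $\mathcal C_u$ to $v$. For a stubborn head, put $n_{vu}=0$. For $(\alpha,\gamma)\in[K]^2$, define the integer row

$$R_v(\alpha,\gamma)=\alpha(\mathbf e_v-\mathbf e_{v^-})+\gamma(\mathbf e_v-\mathbf e_{v^+})+\sum_{u\in\mathcal H}n_{vu}(\mathbf e_v-\mathbf e_u).$$

For $v\notin\mathcal S$, this row expresses (2) for vectors that are constant on groups, when the tuned edges have scores $\alpha$ and $\gamma$. For $v\in\mathcal S$, it only serves to select a final opinion for $v$.

Dividing by $z_v-z_{v^-}$ turns $R_v(\alpha,\gamma)z\equiv0$ into a congruence $\alpha+\rho_v\gamma\equiv c_v$. Since $z$ is proper, $\rho_v\neq0$. Lemma 6 gives two solutions $(\alpha',\gamma')$ and $(\alpha'',\gamma'')$, with rows $R_v'$ and $R_v''$. Subtracting their equations gives, in $\mathbb F_p$,

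$$\mu_v:=(\alpha'-\alpha'')(z_v-z_{v^-})=-(\gamma'-\gamma'')(z_v-z_{v^+}).$$

The solutions differ modulo $p$, so $\mu_v\ne0$. By (3), $R_v'-R_v''\equiv\mu_vJ_v(z)$. On the columns of the heads, it follows that

$$\det\big[R_v'-R_v''\big]_{v\in\mathcal H}\equiv D(z)\prod_v\mu_v\not\equiv0\pmod p.$$

By linearity, the first row can be replaced by one of $R_v'$ and $R_v''$ while keeping the determinant nonzero modulo $p$. Doing this for each row in turn, we obtain rows $R_v\in\{R_v',R_v''\}$ whose determinant is prime to $p$. Give the tuned edges the corresponding scores.

The system $R_vy=0$, $v\in\mathcal H$, with $y_{\sigma_0}=0$ and $y_{\sigma_1}=1$, has a unique rational solution. By Cramer's rule, its denominators are prime to $p$. Its reduction modulo $p$ is the unique solution over $\mathbb F_p$, which is $z$. Hence $y_u\ne y_v$ whenever $u$ and $v$ are adjacent in $\Gamma$.

Finally, set $x_i=y_v$ for $i\in\mathcal C_v$. Equation (2) holds at each non-stubborn head by construction. It holds at every agent that is not a head because, by Lemma 3, all its in-neighbours are in its own group. By Lemma 2, $x$ is a final opinion vector for every choice of stubbornness values. Thus groups adjacent in $\Gamma$ disagree. ∎

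**Remark 3.** The scores of Corollary 1 can be found in deterministic polynomial time. The groups and the numbering of Lemma 4 are computed by the dominator and low-high order algorithms of [18]. The second case of Lemma 8 evaluates at most $p\kappa$ determinants over $\mathbb F_p(\tau)$, whose entries are Laurent polynomials with exponents of size $O(\kappa)$. The last step needs a search of $[K]^2$ and at most two determinants for each head.

## REFERENCES

[1] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[2] S. E. Parsegov, A. V. Proskurnikov, R. Tempo and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] L. Yao, D. Xie and J. Zhang, "Cluster consensus of opinion dynamics with stubborn individuals," *Syst. Control Lett.*, vol. 165, 2022.

[4] A. Shrinate and T. Tripathy, "Opinion clustering under the Friedkin-Johnsen model: Agreement in disagreement," arXiv:2509.11045, 2025.

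[5] K. Engelen, G. A. Pérez and S. Rao, "Graph-based reductions for parametric and weighted MDPs," arXiv:2305.05739, 2023.

[6] N. Linial, L. Lovász and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[7] J. Cheriyan and J. H. Reif, "Directed s-t numberings, rubber bands, and testing digraph k-vertex connectivity," *Combinatorica*, vol. 14, 1994.

[8] S. Z. Fatmi, S. Kiefer, J. C. A. Main and D. Parker, "Perturbation equivalence in labelled Markov chains," arXiv:2609.13401, 2026.

[9] N. Alon, "Combinatorial Nullstellensatz," *Combin. Probab. Comput.*, vol. 8, 1999.

[10] G. Chartrand et al., "Irregular networks," *Congr. Numer.*, vol. 64, 1988.

[11] M. Karoński, T. Łuczak and A. Thomason, "Edge weights and vertex colours," *J. Combin. Theory Ser. B*, vol. 91, 2004.

[12] R. Keusch, "A solution to the 1-2-3 conjecture," *J. Combin. Theory Ser. B*, vol. 166, 2024.

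[13] C. Fragouli and E. Soljanin, "Information flow decomposition for network coding," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] X. Yin, Y. Wang, Z. Li, X. Wang and X. Xue, "A graph minor perspective to multicast network coding," arXiv:1305.4905, 2013.

[15] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.

[16] P. Orlik and H. Terao, *Arrangements of Hyperplanes*. Springer, 1992.

[17] A.-M. Castravet and J. Tevelev, "Hypertrees, projections, and moduli of stable rational curves," *J. Reine Angew. Math.*, vol. 675, 2013.

[18] L. Georgiadis and R. E. Tarjan, "Dominator tree certification and divergent spanning trees," *ACM Trans. Algorithms*, vol. 12, 2016.
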